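# Universality of Single-Conclusion Minimal Entailment in Finite-Valued Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal entailment strengthens a many-valued logic by admitting only those models whose set of abnormal atoms is minimal. We determine which complexities such a relation can have for finite theories and single conclusions: every non-trivial problem $X\in\Pi_2^p$ is polynomial-time many-one equivalent to minimal entailment in some finite-valued logic. Three truth values suffice if premisses and conclusions are restricted to atomic instances of two fixed formulas, and $X$ is replaced by its conjunctive version, which is Turing equivalent to $X$. This applies to Priest's minimally inconsistent logic extended by an implication, and to both four-valued relations of Arieli and Avron. For these families, there is no complexity dichotomy and tractability is undecidable, unless $\mathrm{P}=\mathrm{NP}$. The existence of a polynomially bounded calculus is undecidable unless $\mathrm{NP}=\mathrm{coNP}$. For Priest's original logic, in contrast, every such fragment is in coNP or NP-hard.

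## 1 Introduction

A paraconsistent logic tolerates contradictions at the price of inferential strength. In the logic of paradox, for instance, disjunctive syllogism fails even for consistent premisses. Priest [17] recovered the lost inferences by consulting only models with a minimal set of contradictory atoms, and Arieli and Avron [1] did the same for Belnap's four-valued logic. The resulting relations are nonmonotonic and closely related to circumscription.

Geibinger and Tompits [12] studied this idea for an arbitrary finite-valued logic and an arbitrary set of minimised truth values. They gave every such relation a sequent calculus in the style of Bonatti and Olivetti [5]. Calculi of this kind are tools for analysing proof search and proof size, and the one for circumscription is known to need exponentially long proofs [3]. One therefore wants to know which minimal entailment relations admit efficient reasoning, or at least short proofs in some calculus. For two truth values, there are short lists of possible complexities, both for restricted forms of premisses [9, 14] and for restricted connectives [20]. Since Schaefer's dichotomy for satisfiability [18] extends to all finite domains [6, 23], one may expect such lists for all finite-valued logics.

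In this paper, we show that, for single conclusions, no such list exists unless $\mathrm P=\mathrm{NP}$. The obvious upper bound $\Pi_2^p$ is the only constraint.

1. Every non-trivial $X\in\Pi_2^p$ is many-one equivalent to single-conclusion minimal entailment in a finite-valued logic constructed from $X$. The formulas are unrestricted (Theorem 3.1).
2. Consider fragments in Schaefer's sense, with one premiss scheme and one conclusion scheme. For three of the four concrete relations treated in [12], including a three-valued one, these fragments realise the conjunctive version of every such $X$ (Theorem 4.1).
3. For the fourth relation, Priest's original one, every such fragment is in coNP or NP-hard. Hence it is not universal in this sense unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem 4.2).
4. For the families in 1 and 2, tractability is $\Sigma^0_2$-complete if $\mathrm P\neq\mathrm{NP}$. So is the existence of a polynomially bounded calculus if $\mathrm{NP}\neq\mathrm{coNP}$ (Theorem 4.3).

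The reason is that minimisation supplies a universal quantifier which the premisses cannot restrict. Ranging over all labellings of the input, it can tell distinct objects apart, and this suffices to recognise the grid of a computation. With only three truth values, the main difficulty is that an input may identify atoms which were meant to play different roles. We make the quantifier detect such identifications as well.

Several ingredients come from earlier work. Feder and Vardi [11] used grids to show that monotone monadic SNP with inequality represents all of NP; a detailed proof is given by Barsukov and Madelaine [2]. We also use saturation as in Eiter and Gottlob [10], complementary atoms as in de Kleer and Konolige [8], and Tseitin's parity systems [21]. Non-dichotomies are known for constraint satisfaction over infinite domains [4] and for abduction over infinite constraint languages [13], and unexpected complexities occur for quantified constraints [24]. Closest to our subject are the classifications of many-valued circumscription by Nordh and Jonsson [16], for three values, and by Wrona [22], for conservative languages. They do not conflict with our results, since there the input controls more, such as the roles of the atoms or the order on the values.

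Section 2 fixes the terminology. Section 3 treats general finite-valued logics, and Section 4 treats the three- and four-valued paraconsistent logics. Section 5 lists open questions.

## 2 Preliminaries

**Minimal Entailment.** A *finite-valued logic* $\mathcal L$ consists of a finite set $\mathcal V$ of truth values, a subset of *designated* values containing $\mathbf t$ but not $\mathbf f$, and finitely many connectives with truth tables. An *interpretation* maps atoms to $\mathcal V$. It is a *model* of a theory $\Gamma$ if all members of $\Gamma$ receive designated values. Theories are always finite.

Fix $\mathcal I\subseteq\mathcal V\setminus\{\mathbf t,\mathbf f\}$. Put $\mathit{ab}(I)=\{p\mid I(p)\in\mathcal I\}$, and write $J\le I$ if $\mathit{ab}(J)\subseteq \mathit{ab}(I)$. A model $I$ of $\Gamma$ is *minimal* if $\Gamma$ has no model $J$ with $\mathit{ab}(J)\subsetneq \mathit{ab}(I)$. We write $\Gamma\models^{\mathcal I}_{\mathcal L}\varphi$ if every minimal model of $\Gamma$ is a model of $\varphi$. This is the relation of [12, Definition 3.1] with one conclusion. The auxiliary connectives which [12] adds for its calculi are not assumed to be in the language.

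The relation is in $\Pi_2^p$, and every model has a minimal model below it. The *components* of $\Gamma$ are the classes of the equivalence relation generated by sharing an atom. Minimisation acts on each component separately. Thus, if $\Gamma$ is satisfiable and the atoms of $\varphi$ lie in one component, then $\Gamma$ entails $\varphi$ iff that component does.

**Three- and Four-Valued Logics.** The logic $\mathbf P$ has the values $\mathbf f<\mathbf b<\mathbf t$. The logic $\mathbf F$ has a further value $\mathbf n$ between $\mathbf f$ and $\mathbf t$, incomparable with $\mathbf b$. In both logics:

- $\mathbf b$ and $\mathbf t$ are designated;
- $\land$ and $\lor$ are meet and join, and $\neg$ exchanges $\mathbf t$ and $\mathbf f$ and fixes the other values;
- $\varphi\supset\psi$ has the value of $\psi$ if $\varphi$ is designated, and $\mathbf t$ otherwise;
- a constant $\mathrm F$ with value $\mathbf f$ is available.

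The logic $\mathbf{LP}$ is $\mathbf P$ without $\supset$. The relations $\models^{\mathit{min}}_{\mathbf{LP}}$, $\models^{\mathit{min}}_{\mathbf P}$, and $\models^{\mathit{min}_1}_{\mathbf F}$ use $\mathcal I=\{\mathbf b\}$, while $\models^{\mathit{min}_2}_{\mathbf F}$ uses $\mathcal I=\{\mathbf b,\mathbf n\}$.

With respect to designation, $\land$, $\lor$, and $\varphi\mapsto(\varphi\supset \mathrm F)$ behave classically. Moreover, the value of $q$ is determined by which of $q$ and $\neg q$ are designated. Hence, in $\mathbf P$ and in $\mathbf F$, every set of $k$-tuples of values is the set of models of a formula in $k$ atoms. In particular, $\mathrm Tq:=q\land(\neg q\supset\mathrm F)$ holds iff $q$ has the value $\mathbf t$.

**Fragments and Reductions.** An *instance* of a formula results from substituting atoms, not necessarily distinct, for its atoms. For a given entailment relation, the *fragment* $\mathrm{Ent}(\rho,\psi)$ is the problem of deciding whether a finite set of instances of $\rho$ entails a given instance of $\psi$.

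**Example 2.1** Let $\rho=p_1\land(\neg p_2\lor\neg p_3)$ and $\Gamma=\{\rho(p,p,q),\rho(q,p,q)\}$. In $\mathbf P$, the minimal models give $(p,q)$ the values $(\mathbf b,\mathbf t)$ or $(\mathbf t,\mathbf b)$, so $\mathrm Tq$ is not entailed. Adding $\rho(p,p,p)$ makes it follow, and adding $\rho(q,q,q)$ as well retracts it.

A problem $X\subseteq\{0,1\}^*$ is *non-trivial* if it has both positive and negative inputs. Problems are *equivalent* if they reduce to each other by polynomial-time many-one reductions. The *conjunctive version* $X^\land$ is the set of finite lists of members of $X$. It is polynomial-time Turing equivalent to $X$, and it is equivalent to $X$ if $X$ is complete for NP, coNP, DP, $\Theta_2^p$, $\Delta_2^p$, or $\Pi_2^p$.

## 3 Complexity of General Minimal Entailment

We first represent every problem in $\Pi_2^p$ by a colouring problem, and then turn the latter into a logic.

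**Definition 3.1** A *template* $\mathfrak B$ consists of a finite set $B$ of colours, a map $\ell:B\to\{0,1\}$, and finitely many named relations $R^{\mathfrak B}\subseteq B^4$. A *structure* $\mathfrak A$ is a finite non-empty set of facts $R(a_1,a_2,a_3,a_4)$, and $A$ is the set of elements occurring in it.

For a labelling $\lambda:A\to\{0,1\}$, a *$\lambda$-colouring* is a map $h:A\to B$ such that $\ell\circ h=\lambda$ and $(h(a_1),\dots,h(a_4))\in R^{\mathfrak B}$ for every fact. The structure is *choosable* if it has a $\lambda$-colouring for every $\lambda$. By $\mathrm{Ch}(\mathfrak B)$ we denote the set of connected choosable structures.

The intended structures are grids. A *mark* consists of a horizontal entry (left, inner, or right), a vertical entry (bottom, inner, or top), and a letter from $\{0,1,\square\}$. For $m,n\ge1$ and a word $w=w_0\cdots w_m$, the *grid* $G(w,n)$ has the elements $(i,j)$ with $0\le i\le m$ and $0\le j\le n$. The mark of $(i,j)$ records the borders on which it lies and the letter $w_i$. The facts are
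$$R_\tau\big((i,j),(i+1,j),(i,j+1),(i+1,j+1)\big)\qquad(i<m,\ j<n),$$
where $\tau$ lists the four marks. We use one relation name $R_\tau$ for each $\tau$ that occurs in some grid.

In an arbitrary structure, a fact $R_\tau(a_1,\dots,a_4)$ assigns the $k$-th mark of $\tau$ to $a_k$ and *fills corner* $k$ of $a_k$. It also contributes $(a_1,a_2)$ and $(a_3,a_4)$ to a relation $H$, and $(a_1,a_3)$ and $(a_2,a_4)$ to a relation $V$. The structure is *coherent* if each element gets only one mark and $H$ and $V$ are partial injective functions. In that case, each corner of an element is filled by at most one fact.

An element *requires* all corners except those ruled out by its mark: right rules out 1 and 3, left rules out 2 and 4, top rules out 1 and 2, and bottom rules out 3 and 4. Only required corners can be filled. An element marked left and bottom is an *origin*.

The *parity system* of a coherent structure has an unknown $z_a(k)\in\mathbb Z_2$ for each corner $k$ required by $a$. Its equations are:

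- for each element $a$, $\sum_k z_a(k)$ is $1$ if $a$ is an origin and $0$ otherwise;
- for each fact, $z_{a_1}(1)+z_{a_2}(2)+z_{a_3}(3)+z_{a_4}(4)=0$.

**Proposition 3.1** *The parity system of a connected coherent structure is unsolvable iff the structure is isomorphic to a grid $G(w,n)$. In that case, $w$ and $n$ can be computed in polynomial time.*

*Proof.* Each unknown occurs in the equation of its element. It occurs in one further equation if its corner is filled, and in none otherwise. By connectedness, the left-hand sides of a non-empty set of equations sum to zero iff the set contains all equations and all required corners are filled. So the system is unsolvable iff all required corners are filled and the number of origins is odd. Grids have these properties.

Conversely, assume them and let $o$ be an origin. An element has an $H$-successor iff it is not marked right, and an $H$-predecessor iff it is not marked left. The corresponding statements hold for $V$. By injectivity, the sequence $o,Ho,H^2o,\dots$ has no repetition, so it ends at a right element $H^mo$. Let $w$ be its sequence of letters. Likewise, $o,Vo,\dots$ ends at a top element $V^no$.

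Put $g(i,j)=V^jH^io$. We claim that, for each $j\le n$, the elements $g(0,j),\dots,g(m,j)$ are defined, form an $H$-path, and are marked as in $G(w,n)$. Note that $H$ preserves vertical entries, and $V$ preserves horizontal entries and letters. So the claim holds for $j=0$. If it holds for some $j<n$, then corner 1 of $g(i,j)$ is filled for each $i<m$. The fact filling it has the arguments $g(i,j),g(i+1,j),g(i,j+1),g(i+1,j+1)$, which gives the claim for $j+1$.

The map $g$ is injective, because $H^{-1}$ can be applied to $g(i,j)$ exactly $i$ times and $V^{-1}$ exactly $j$ times. The facts just found fill all required corners of the elements $g(i,j)$, so no other fact contains one of them. By connectedness, $g$ is an isomorphism. $\square$

**Proposition 3.2** *For every non-trivial $X\in\Pi_2^p$, there is a template $\mathfrak B$ such that $\mathrm{Ch}(\mathfrak B)$ is equivalent to $X$.*

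*Proof.* Choose $Y\in\mathrm{NP}$ and a polynomial $p$ such that $x\in X$ iff $(x,y)\in Y$ for all $y\in\{0,1\}^{p(|x|)}$. A labelled grid $G(w,n)$ provides a tape whose $i$-th cell holds $w_i$ and the label of $(i,0)$. We use two one-tape machines with a blank work track, both of which start on cell 0 and never move to the left of it. Both first read the word $x$ preceding the first $\square$.

- The nondeterministic machine $\mathsf N$ takes the first $p(|x|)$ labels as $y$ and accepts iff $(x,y)\in Y$. All its runs take at most $s(|x|)$ steps, for a polynomial $s\ge p$.
- The deterministic machine $\mathsf K$ ignores the labels, visits cell $s(|x|)$, and accepts, in time polynomial in $|x|$.

Call $G(w,n)$ *large* if $\mathsf K$ accepts within $n$ steps without leaving the cells $0,\dots,m$. This is decidable in polynomial time. It implies $m,n\ge s(|x|)$, so that all runs of $\mathsf N$ fit into the grid.

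The standard encoding of space-time diagrams gives a finite set of tiles for each label and mark, and a set of legal $2\times2$ windows. A labelled grid can be tiled legally iff both machines have accepting runs that fit into it. Thus it can be tiled iff it is large and $(x,y)\in Y$.

A colour of $\mathfrak B$ consists of:

- a label, which is its value under $\ell$, and a mark;
- four bits, which guess the labels of the successor and the predecessor under $H$ and under $V$;
- either a tile for this label and mark, or a vector $z$ which satisfies the element equation for this mark.

Four colours are in $R_\tau^{\mathfrak B}$ iff their marks are $\tau$, their guesses are correct in both directions along the four sides of the square, and they carry either a legal window of tiles or four vectors satisfying the fact equation.

An incoherent structure is not choosable. Indeed, an element with two marks cannot be coloured at all. If an element has two successors or two predecessors under $H$ or $V$, label these differently; then its guess cannot be correct.

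In a connected coherent structure, marks and guesses can always be supplied, and a colouring uses either only vectors or only tiles. By Proposition 3.1, such a structure is choosable if it is not a grid. A grid is choosable iff it is large and $x\in X$. This reduces $\mathrm{Ch}(\mathfrak B)$ to $X$. For the converse, map $x$ to $G(x\square^k,k)$, where $k$ is a sufficiently large polynomial in $|x|$. $\square$

We are now ready to construct the logic. Labellings become pairwise incomparable models, each of which is undercut precisely by its colourings.

**Theorem 3.1** *For every non-trivial $X\in\Pi_2^p$, there are a finite-valued logic $\mathcal L$ and a set $\mathcal I$ of truth values such that deciding $\Gamma\models^{\mathcal I}_{\mathcal L}\varphi$, for arbitrary finite $\Gamma$ and arbitrary $\varphi$, is equivalent to $X$.*

*Proof.* Take $\mathfrak B$ from Proposition 3.2. The truth values are $\mathbf t$, $\mathbf f$, and all pairs $(u,D)$. Here $D$ is a set of pairs $(R,j)$, where $R$ is a relation name and $1\le j\le12$. The *core* $u$ is of one of three kinds, with $k\in\{0,1,2\}$:

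| core $u$ | $(u,D)$ designated | $(u,D)\in\mathcal I$ |
|---|---|---|
| $\mathbf b$ | yes | always |
| $(k,\varepsilon)$ for a label $\varepsilon$ | no | iff $k\in\{\varepsilon,2\}$ |
| $(k,c)$ for a colour $c$ | yes | iff $k=\ell(c)$ |

For each $R$, there is a 12-ary connective $\circ_R$ with values in $\{\mathbf t,\mathbf f\}$. It yields $\mathbf t$ iff all its arguments are pairs $(u_j,D_j)$, some $j$ satisfies $(R,j)\notin D_j$, and one of the following holds:

1. all cores are $\mathbf b$;
2. the cores form four consecutive triples $(0,\varepsilon_i),(1,\varepsilon_i),(2,\varepsilon_i)$ with labels $\varepsilon_1,\dots,\varepsilon_4$;
3. they form four consecutive triples $(0,c_i),(1,c_i),(2,c_i)$ with $(c_1,\dots,c_4)\in R^{\mathfrak B}$.

We reduce entailment to $\mathrm{Ch}(\mathfrak B)$. A formula with nested connectives is constantly $\mathbf f$. If $\Gamma$ contains such a formula, or if $\varphi\in\Gamma$, then entailment holds. Assume neither is the case. Then the constant interpretation $(\mathbf b,\emptyset)$ is a model, so a minimal model exists and a nested $\varphi$ is not entailed.

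Suppose $\varphi=\circ_R(p_1,\dots,p_{12})$ with atoms $p_j$. In a minimal model, replace the second component of the value of each atom $p$, if it has one, by $\{(R,j)\mid p_j=p\}$. The condition on second components now fails for no formula other than $\varphi$. The result is a minimal model of $\Gamma$ which falsifies $\varphi$.

It remains to treat an atom $\varphi=q\notin\Gamma$. If $q$ does not occur in $\Gamma$, it is not entailed. Otherwise, replace $\Gamma$ by the component of $q$. In each model, all cores are now of the same kind. Say that argument place $j$ has *sort* $(j-1)\bmod 3$. If some atom occurs with two sorts, or is itself a premiss, then the second kind is impossible and $q$ is entailed.

Otherwise, identify atoms which occur in a common triple. The premisses then become the facts of a connected structure $\mathfrak A$. For a labelling $\lambda$, let $S_\lambda$ be the set of atoms whose sort equals the label of their class. Let $S$ be the set of atoms of sort 2. Every class has atoms of all three sorts, so the sets $S_\lambda$ are pairwise incomparable and $S\ne\emptyset$. On the atoms of $\Gamma$:

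- models of the first kind make every atom abnormal;
- models of the second kind correspond to labellings $\lambda$ and have abnormal set $S_\lambda\cup S$;
- models of the third kind correspond to $\lambda$-colourings and have abnormal set $S_\lambda$.

The atom $q$ fails exactly in the models of the second kind. Such a model is minimal iff its labelling has no colouring. Hence $q$ is entailed iff $\mathfrak A$ is choosable.

Conversely, every connected structure arises in this last case, using three atoms for each element. $\square$

## 4 Complexity of Three- and Four-Valued Paraconsistent Logics

The preceding proof uses many truth values to keep the roles of atoms apart. We now dispense with them and work with $\{\mathbf f,\mathbf b,\mathbf t\}$ and $\mathcal I=\{\mathbf b\}$. Each premiss will carry a binary control word which selects a test. The next proposition provides the behaviour of these words.

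Addition of binary words is bitwise, and $e_i$ is the $i$-th unit word. A word is *odd* or *even* according to its number of ones.

**Proposition 4.1** *For every sufficiently large odd $r$, there is a map $\nu$ from the odd words of length $r$ to $\{1,\dots,r\}$ with the following properties, where $\gamma^*=\gamma+e_{\nu(\gamma)}$.*

*(a) The map sending $\gamma$ to the complement of $\gamma^*$ has exactly one cycle $C$ on the odd words. Along $C$, the values of $\nu$ are $1,2,1,3,1,4,5,\dots,r$.*

*(b) For all $i\neq j$, there is an even word $a_{ij}$ with $\nu(a_{ij}+e_i)=\nu(a_{ij}+e_j)=i$. These words are distinct, and none equals $\gamma^*$ for a $\gamma\in C$.*

*Proof.* Identify words with subsets of $\{1,\dots,r\}$. Let $[S]$ be whichever of $S$ and its complement is odd. The map in (a) sends $[S]$ to $[S+e_{\nu([S])}]$. Let $C$ consist of the words $[S]$ for
$$S=\emptyset,\ \{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{1,2,3\},\ \{1,2,3,4\},\ \dots,\ \{1,\dots,r-1\}.$$
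These words are distinct, because no listed set contains $r$. Define $\nu$ on them as in (a).

For each $(i,j)$, choose a four-element set $a=a_{ij}$ avoiding $i$ and $j$, such that the quadruples
$$[a],\quad[a+e_i],\quad[a+e_j],\quad[a+e_i+e_j]$$
are disjoint from each other and from $C$. This can be done greedily, as only $O(r^2)$ of the $\Theta(r^4)$ candidates are excluded at any stage. Put $\nu([a+e_j])=i$, $\nu([a+e_i+e_j])=j$, and $\nu([a+e_i])=i$. Since $[a]\notin C$, we have (b).

Every remaining odd word is $[S]$ for a unique $S$ with $0<|S|<r/2$; let $\nu$ pick an element of $S$. Outside $C$, each step now decreases the size of the smaller representative, except the step from a word $[a+e_j]$. That word reaches $[a]$ in three steps. So every orbit enters $C$. $\square$

**The Premisses.** Fix a template $\mathfrak B$. Encode its colours injectively by words of length $d$ whose first bit is the label. Take $r$ large, and assign to $2d+2$ of the words $a_{ij}$ the *modes*
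$$\mathit{zero},\quad \mathit{unit}_1,\dots,\mathit{unit}_d,\quad \mathit{copy}_1,\dots,\mathit{copy}_d,\quad\mathit{main}.$$
All other even words have the mode $\mathit{idle}$. Thus every mode is the mode of some $\gamma^*$, and $\gamma^*$ is idle for $\gamma\in C$.

Atoms are used in *pairs*, which take one of four values:

| | bit 1 | bit 0 |
|---|---|---|
| *held* | $(\mathbf b,\mathbf f)$ | $(\mathbf f,\mathbf b)$ |
| *released* | $(\mathbf t,\mathbf f)$ | $(\mathbf f,\mathbf t)$ |

When we pass to a smaller model, a pair which stays held must keep its bit, whereas a pair which is released may take either bit.

**Definition 4.1** For a relation name $R$, the formula $\rho_R$ has one *flag* pair, $r$ *control* pairs, and four *blocks* of $d$ *data* pairs each. Its models are of two kinds.

In a *passive* model, all pairs are held, with arbitrary bits.

In an *active* model, the flag is released with bit 1, and the control bits form an even word $a$. At most one control pair is released, and the $k$-th may be released only if $\nu(a+e_k)=k$. The other control pairs are held. The data pairs depend on the mode of $a$:

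- $\mathit{idle}$: all are held, with arbitrary bits;
- $\mathit{zero}$: all are released, with bit 0;
- $\mathit{unit}_k$: all are released, and each block reads $e_k$;
- $\mathit{copy}_k$: in each block, the $k$-th pair is held, and the others are released and repeat its bit;
- $\mathit{main}$: in each block, the first pair is held and the others are released, and the four blocks encode a tuple in $R^{\mathfrak B}$.

Let $\Gamma$ be a set of instances of the formulas $\rho_R$. Regard all its pairs as edges of a graph on its atoms. In a model, exactly one end of each edge is $\mathbf f$, so $\Gamma$ is unsatisfiable unless this graph is bipartite. Assume that it is.

The connected components of the graph are called *cells*. A premiss or a block *meets* a cell if one of its pairs lies in it. Two pairs are *parallel* if they lie in the same cell with their first atoms on the same side.

A *challenge* selects one side of every cell. It gives a pair the bit 1 iff the first atom of the pair is selected. Its *complement* selects the opposite sides. The *state* of a model is the challenge which selects the sides that are not $\mathbf f$.

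A challenge $\alpha$ determines a model $I_\alpha$, with $\mathbf b$ on the selected atoms and $\mathbf f$ elsewhere. In particular, $\Gamma$ is satisfiable. An *answer* to $\alpha$ is a minimal model $J\le I_\alpha$, and a cell is *flipped* in $J$ if the state of $J$ differs from $\alpha$ on it. No atom of a flipped cell can be $\mathbf b$. This gives two facts about answers.

**(F1)** All pairs in a flipped cell are released, so every premiss meeting it is active.

**(F2)** If $\alpha$ gives a premiss the control word $\gamma$, and the premiss is active in the answer, then its control word there is $\gamma$ if $\gamma$ is even and $\gamma^*$ if $\gamma$ is odd.

**Proposition 4.2** *Let $\pi$ be a premiss. Let $\beta$ and $\beta'$ be challenges which, among the cells met by $\pi$, differ exactly on the cell $c$. Suppose that $c$ is flipped in an answer to $\beta$ and in an answer to $\beta'$. Then $c$ contains no control pair of $\pi$, and $\pi$ is in main mode in both answers.*

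*Proof.* By (F1), $\pi$ is active in both answers. Suppose $c$ contains a control pair of $\pi$. It then contains exactly one, since at most one is released. So one of the two challenges gives $\pi$ an even control word. By (F2), $c$ is not flipped in the answer to that challenge, a contradiction.

Hence $\pi$ has the same mode in both answers. Its held data pairs lie outside $c$ and have the same bits in both. In every mode except main, these bits determine all flag and data bits. But the two answers have opposite states on $c$. $\square$

Next, we show that entailment forces the atoms into their intended roles.

**Definition 4.2** A set $\Theta\subseteq\Gamma$ is *orderly* if the following conditions hold.

- **(O1)** The pairs of $\Theta$ in any one cell are all flags, all control pairs, or all data pairs. Flags in the same cell are parallel.
- **(O2)** The control pairs of each premiss in $\Theta$ lie in $r$ different cells.
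- **(O3)** If two premisses in $\Theta$ have control or data pairs in a common cell, then their $k$-th control pairs are parallel for all $k$.

Premisses with parallel controls form a *group*. A challenge is *$\Theta$-admissible* if it gives all flags of $\Theta$ the bit 0 and all premisses of $\Theta$ odd control words.

For orderly $\Theta$, an admissible challenge may prescribe any odd word for each group, and it is unconstrained on the cells containing no flag or control pair of $\Theta$. Also, as $r$ is odd, the complement of the state of a model in which all of $\Theta$ is active is $\Theta$-admissible.

**Proposition 4.3** *Let $\Gamma$ be satisfiable, with a single component, and let $q$ occur in $\Gamma$. If $\Gamma$ entails $\mathrm Tq$, then $\Gamma$ is orderly, $q$ is the first atom of a flag, and all premisses are active in all answers to $\Gamma$-admissible challenges.*

*Proof.* We enlarge a set $\Theta$, initially empty, by one premiss $\pi$ at a time. We maintain that $\Theta$ is orderly and that all its members are active in all answers to $\Theta$-admissible challenges. The first premiss $\pi$ is one containing $q$. Each later one shares an atom with $\Theta$. Below, "admissible" refers to $\Theta$.

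*Step 1: If $\pi$ meets a control cell or a data cell of some $\pi_0\in\Theta$, then it meets all control cells of $\pi_0$.*

Suppose $\pi$ misses the $j$-th control cell of $\pi_0$. Choose a cell $c$ met by $\pi$, taking the first available of these options:

1. a control cell of $\pi_0$ which contains a control pair of $\pi$;
2. any control cell of $\pi_0$;
3. a data cell of $\pi_0$.

From any admissible $\alpha$, we obtain admissible challenges $\beta$ and $\beta'$ as in Proposition 4.2, changing only $c$ and the control cells of $\pi_0$.

- If $c$ is the $i$-th control cell of $\pi_0$, give $\pi_0$ the words $a_{ij}+e_i$ and $a_{ij}+e_j$. They differ in positions $i$ and $j$, of which $\pi$ meets only the first. By (F2), both challenges lead to a flip of $c$.
- Otherwise, $\pi$ meets no control cell of $\pi_0$, and $c$ contains the $k$-th pair of a block of $\pi_0$, for some $k$. Let $\beta$ give this pair the bit 1 and lead $\pi_0$ to mode $\mathit{zero}$. Let $\beta'$ give it the bit 0 and lead $\pi_0$ to mode $\mathit{unit}_k$. Again, both lead to a flip of $c$.

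By Proposition 4.2, $c$ contains no control pair of $\pi$. By the choice of $c$, neither does any control cell of $\pi_0$. So $\alpha$ and $\beta$ give $\pi$ the same control word. Moreover, $\pi$ is in main mode in an answer $J$ to $\beta$.

Now repeat the construction with $\alpha$ the complement of the state of $J$. The new $\beta$ gives $\pi$ the complement of the main word, and yet $\pi$ is again in main mode in an answer to it. This contradicts (F2).

*Step 2: $\pi$ is active in all answers to admissible challenges.*

For the first premiss, this holds because $q$ is $\mathbf t$ in every minimal model. By Step 1, a later premiss meets either a flag cell of $\Theta$ or all control cells of some member of $\Theta$. In both cases, one of these cells is flipped, and (F1) applies.

*Step 3: $\Theta\cup\{\pi\}$ is orderly.*

Let $\alpha_0$ be admissible, let $J_n$ be an answer to $\alpha_n$, and let $\alpha_{n+1}$ be the complement of the state of $J_n$. By induction, all $\alpha_n$ are admissible, and all members of $\Theta\cup\{\pi\}$ are active in every $J_n$. For $n\ge1$, their control words under $\alpha_n$ are odd and evolve by the map of Proposition 4.1(a). So, from some point on, all these words run through $C$, and all modes are idle. From then on:

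- a cell containing a flag is flipped at every step;
- a cell containing a data pair is never flipped;
- the $k$-th control cell of a premiss is flipped exactly when $\nu$ takes the value $k$ on its control word.

All flags have bit 1 in $J_n$. Hence (O1) and (O2) hold.

For (O3), let $\pi$ and $\pi_0\in\Theta$ have control or data pairs in a common cell. By Step 1, (O1), and (O2), they have the same $r$ control cells. At each step, exactly one of these is flipped. In a period of length $r+2$, exactly one cell is flipped three times, at steps $n$, $n+2$, and $n+4$. This determines the position on $C$. Thus the two control words coincide at all late steps. Consequently, the $k$-th control pairs lie in the same cell and have the same bits, so they are parallel.

This completes the induction. Finally, consider the sequence of Step 3 for the last premiss. Each control or data cell is not flipped at some late step $n$, so its states in $J_{n-1}$ and $J_n$ are opposite. Each of its atoms is therefore $\mathbf f$ in some minimal model, and so is the second atom of each flag. Hence $q$ is the first atom of a flag. $\square$

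Call $\Gamma$ *regular* if it is orderly, the pairs of each block lie in different cells, and any two blocks which meet a common cell are parallel pair by pair. Regularity is decidable in polynomial time. A regular $\Gamma$ defines a structure $\mathfrak A_\Gamma$, whose elements are the classes of parallel blocks and whose facts are given by the premisses.

**Proposition 4.4** *Let $\Gamma$ be satisfiable, with a single component, and let $q$ occur in $\Gamma$. Then $\Gamma$ entails $\mathrm Tq$ iff $\Gamma$ is regular, $q$ is the first atom of a flag, and $\mathfrak A_\Gamma$ is choosable.*

*Proof.* Assume entailment. By Proposition 4.3, we can force all premisses into any one mode, while prescribing the bits of the challenge on the data cells.

Consider two data pairs in one cell. Mode $\mathit{zero}$ shows that they are parallel. The modes $\mathit{unit}_k$ then show that they have the same position in their blocks. Suppose two blocks meet a common cell but have different $k$-th cells. Give their $k$-th pairs different bits and force mode $\mathit{copy}_k$. The common cell would need two states, which is impossible. So $\Gamma$ is regular.

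Given a labelling $\lambda$, put it on the first pairs of the blocks and force main mode. An answer then encodes a $\lambda$-colouring of $\mathfrak A_\Gamma$.

Conversely, assume the three conditions, and let $I$ be a model with $I(q)\ne\mathbf t$. A premiss whose flag begins with $q$ is passive in $I$, so that flag contains an atom with value $\mathbf b$. We construct a model $J$ in which all premisses are active.

Give all flags the value $(\mathbf t,\mathbf f)$. Different groups share only flag cells, so we can treat each group separately. Let $\gamma$ be its control word in $I$.

- If $\gamma$ is even, keep the values of all control atoms, and put $a=\gamma$.
- If $\gamma$ is odd, then the whole group is passive in $I$. Release the pairs in its $\nu(\gamma)$-th control cell with the opposite bit, keep the other control atoms, and put $a=\gamma^*$.

In $I$, each premiss of the group is passive or has the mode of $a$. So the data pairs which this mode holds are already held in $I$. Keep their values, and release the other data pairs with the bits that the mode demands. In main mode, take these bits from a $\lambda$-colouring of $\mathfrak A_\Gamma$, where $\lambda$ is read from the first bits of the blocks in $I$.

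By regularity, no atom is given two values. No atom has become $\mathbf b$, and some flag atom has ceased to be $\mathbf b$. Hence $I$ is not minimal. $\square$

**Theorem 4.1** *Let $X\in\Pi_2^p$ be non-trivial. For each of the relations $\models^{\mathit{min}}_{\mathbf P}$, $\models^{\mathit{min}_1}_{\mathbf F}$, and $\models^{\mathit{min}_2}_{\mathbf F}$, there is a formula $\rho$ such that $\mathrm{Ent}(\rho,\mathrm Tq)$ is equivalent to $X^\land$. For $\models^{\mathit{min}_2}_{\mathbf F}$, the same holds with the atom $q$ in place of $\mathrm Tq$.*

*Proof.* Take $\mathfrak B$ from Proposition 3.2, and let $\rho$ be the conjunction of the formulas $\rho_R$ on disjoint sets of atoms. An instance of $\rho$ amounts to a set of instances of the $\rho_R$. Conversely, an instance of one $\rho_R$ can be padded with satisfiable conjuncts on fresh atoms. So we may work with instances of the $\rho_R$. Their models use only $\mathbf f$, $\mathbf b$, and $\mathbf t$, and the three relations agree on the inputs in question.

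Given $\Gamma$ and $q$, first test bipartiteness. If it fails, entailment holds. Otherwise, if $q$ does not occur in $\Gamma$, entailment fails. In the remaining case, pass to the component of $q$ and apply Proposition 4.4. A structure is choosable iff all its connected components are, so Proposition 3.2 yields a reduction to $X^\land$.

Conversely, map a non-empty list of words to the disjoint union of the corresponding grids. Represent this structure by premisses which share one flag and one control, with a separate block for each element. Let $q$ be the first atom of the flag. Proposition 4.4 shows that this is a reduction.

For the last claim, write $\mathbf n$ for $\mathbf b$ throughout the construction. Among $\mathbf f$, $\mathbf n$, and $\mathbf t$, only $\mathbf t$ is designated. $\square$

**The Logic of Paradox.** The construction relies on the fact that a challenge can always be complemented. In $\mathbf{LP}$, premisses can force an atom to be $\mathbf b$, and this makes a real difference. We use the theorem of Bulatov [6] and Zhuk [23] that every constraint satisfaction problem with a finite domain and finitely many relations is in P or NP-complete.

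**Theorem 4.2** *If $\rho$ is an $\mathbf{LP}$-formula and $\psi$ is any $\mathbf P$-formula, then $\mathrm{Ent}(\rho,\psi)$, for $\models^{\mathit{min}}_{\mathbf P}$, is in coNP or NP-hard. In particular, Theorem 4.1 has no analogue for $\models^{\mathit{min}}_{\mathbf{LP}}$ unless $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* A model of an $\mathbf{LP}$-formula remains a model when values are changed to $\mathbf b$. If $\rho$ is unsatisfiable, the problem is in coNP. If $\rho(p,\dots,p)$ holds for $p=\mathbf t$ or for $p=\mathbf f$, then the minimal models are the models without $\mathbf b$, and the problem is again in coNP. So assume that $\mathit{pin}(p):=\rho(p,\dots,p)$ holds iff $p$ is $\mathbf b$.

For tuples $u,v$ of truth values, let $E(u,v)$ be the following problem. The input is a set $\Gamma$ of instances of $\rho$, a model $I$ of it, and a tuple $\bar p$ of distinct atoms with $I(\bar p)=u$. The question is whether $\Gamma$ has a model $J\le I$ with $J(\bar p)=v$.

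This is a constraint satisfaction problem over the domain $\{(c,c')\mid c=\mathbf b\text{ or }c'\ne\mathbf b\}$. It has a singleton constraint for each $(u_i,v_i)$. For each model $\bar c$ of $\rho$, it has a relation stating that the first coordinates are $\bar c$ and the second coordinates form a model of $\rho$. Conversely, an arbitrary set of such constraints is unsatisfiable if it prescribes conflicting first coordinates or conflicting singletons. Otherwise, it becomes an input of $E(u,v)$ after we merge the variables lying in the same singleton and add isolated variables for missing entries of $\bar p$. Hence $E(u,v)$ is in P or NP-complete.

Let $\varphi$ be an instance of $\psi$. For an atom $p$, let $\bar p$ list $p$ and the atoms of $\varphi$ without repetition. A *certificate* for $(\Gamma,\varphi)$ is a model $I$ of $\Gamma$ such that:

- $I$ falsifies $\varphi$ and is $\mathbf f$ on all atoms outside $\Gamma$ and $\varphi$;
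- there are no $p\in\mathit{ab}(I)$ and no model $J\le I$ with $J(p)\ne\mathbf b$ for which $E(I(\bar p),J(\bar p))$ is in P.

Only finitely many problems $E(u,v)$ are involved, so certificates can be checked in polynomial time. Every minimal countermodel yields a certificate. If no entailed input has a certificate, the fragment is therefore in coNP.

Otherwise, fix $\Gamma_0$ entailing $\varphi$, with a certificate $I_0$. Let $W$ be the set of atoms of $\Gamma_0$ and $\varphi$. An *extension* is a pair $(\Gamma,I)$, where $\Gamma\supseteq\Gamma_0$ is a finite set of instances of $\rho$, $I$ is a model of $\Gamma$ agreeing with $I_0$ on $W$, and $\mathit{pin}(p)\in\Gamma$ for all $p\in\mathit{ab}(I)\setminus W$. Its *trace* is the set of restrictions to $W$ of the models $J\le I$ of $\Gamma$. It is *good* if all minimal models $J\le I$ of $\Gamma$ satisfy $\varphi$.

Since $(\Gamma_0,I_0)$ is good, we can choose a good extension $(\Gamma,I)$ whose trace is as small as possible. Let $J\le I$ be a minimal model of $\Gamma$. As $I$ falsifies $\varphi$, it is not minimal, so there is some $p\in\mathit{ab}(I)\setminus\mathit{ab}(J)$. The pins ensure that $p\in W$. Put $u=I(\bar p)$ and $v=J(\bar p)$. Since $I_0$ is a certificate, $E(u,v)$ is not in P, and so it is NP-complete. We reduce it to the fragment.

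Given an input $(\Gamma',I',\bar p')$, rename its atoms so that $\bar p'=\bar p$ and all others are fresh. Let $Z$ consist of $\mathit{ab}(J)$ and the fresh atoms which are $\mathbf b$ in $I'$. Put
$$\Gamma''=\Gamma\cup\Gamma'\cup\{\mathit{pin}(z)\mid z\in Z\}.$$
Then $I$ and $I'$ combine into a model $I''$, and $(\Gamma'',I'')$ is an extension.

Suppose the input is positive. Combine a witness with $J$, and change the fresh atoms in $Z$ to $\mathbf b$. This gives a model of $\Gamma''$ with abnormal set $Z$, so every minimal model of $\Gamma''$ has that abnormal set. After resetting the fresh atoms to $\mathbf f$, any such model is a model of $\Gamma$ with abnormal set $\mathit{ab}(J)$. It is thus minimal and below $I$, and it satisfies $\varphi$. So $\Gamma''$ entails $\varphi$.

Suppose the input is negative. The trace of $(\Gamma'',I'')$ is contained in that of $(\Gamma,I)$ and omits the restriction of $J$. So $(\Gamma'',I'')$ is not good, and $\Gamma''$ does not entail $\varphi$.

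Finally, if $\mathrm{NP}\ne\mathrm{coNP}$, then Schöning's diagonalisation theorem [19] yields an $X\in\mathrm{NP}$ which is neither in coNP nor NP-hard under Turing reductions. For this $X$, the problem $X^\land$ is neither in coNP nor NP-hard. $\square$

**Classification and Calculi.** Following Cook and Reckhow [7], a *calculus* for an entailment problem is a sound and complete proof system whose proofs can be checked in polynomial time. It is *polynomially bounded* if all valid entailments have proofs of polynomial size. Such a calculus exists iff the problem is in NP.

**Theorem 4.3** *Consider either the single-conclusion problems of all pairs $(\mathcal L,\mathcal I)$, given by truth tables, or the fragments $\mathrm{Ent}(\rho,\mathrm Tq)$ of one of the three relations in Theorem 4.1, given by $\rho$.*

*(i) If $\mathrm P\ne\mathrm{NP}$, the family contains infinitely many pairwise inequivalent problems which are in NP but neither in P nor NP-complete.*

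*(ii) If $\mathrm P\ne\mathrm{NP}$, deciding whether a given member is in P is $\Sigma^0_2$-complete.*

*(iii) If $\mathrm{NP}\ne\mathrm{coNP}$, deciding whether a given member has a polynomially bounded calculus is $\Sigma^0_2$-complete.*

*Proof.* If $\mathrm P\ne\mathrm{NP}$, there are infinitely many intermediate polynomial-time Turing degrees within NP [15]. So (i) follows from Theorems 3.1 and 4.1.

Let $\mathcal C$ be P for (ii) and NP for (iii). By assumption, the set $\mathrm{TAUT}$ of classical tautologies is not in $\mathcal C$. Let $L_0,L_1,\dots$ enumerate $\mathcal C$ by clocked machines. Membership in $\mathcal C$ says that, for some $i$, the problem agrees with $L_i$ on all inputs. This is a $\Sigma^0_2$ condition.

For hardness, we reduce from the $\Sigma^0_2$-complete question of whether the $e$-th recursively enumerable set $W_e$ is finite. Run the following process in rounds $i=0,1,\dots$. Round $i$ first waits until more than $i$ elements of $W_e$ have appeared. It then becomes *busy*, say at step $s$, and searches for a word $x$ with $|x|>s$ on which $\mathrm{TAUT}$ and $L_i$ differ. Such a word exists, since $\mathcal C$ is closed under finite changes. The round stays busy until it has found $x$ and step $|x|$ has passed.

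Let $X_e$ consist of the empty word and those $x\in\mathrm{TAUT}$ for which the process is busy at step $|x|$. Then $X_e$ is non-trivial and in coNP, with a machine computable from $e$. If $W_e$ is finite, so is $X_e$. Otherwise, $X_e$ differs from every $L_i$. Moreover, $X_e\in\mathcal C$ iff $X_e^\land\in\mathcal C$. Since the constructions for Theorems 3.1 and 4.1 are effective, the claims follow. $\square$

## 5 Conclusion

We showed that single-conclusion minimal entailment in finite-valued logics realises every non-trivial many-one degree in $\Pi_2^p$. Up to Turing equivalence, this already happens in fragments of the three-valued logic $\mathbf P$. Thus, while one uniform method provides calculi for all these relations [12], no algorithm can tell which of them admit polynomial-size proofs, unless $\mathrm{NP}=\mathrm{coNP}$.

Our universality results do not cover arbitrary sets of conclusions, and for $\mathbf P$ they use the conclusion $\mathrm Tq$ instead of a bare atom. We also leave open how many truth values Theorem 3.1 needs, and whether Theorem 4.2 can be refined to a complete classification of the fragments of Priest's original logic.
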